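# How Much Can I Gain by Telling You?

Claude

*Autonomous unpublished manuscript*

## Tight Bounds on the Value of Disclosure in First-Price Two-Stage Auctions

**Abstract.** In a two-stage first-price auction, the two highest bidders submit a Best and Final Offer (BAFO), and the seller may first tell them something about the competition. Ashkenazi-Golan, Tsodikovich and Viossat showed that if some disclosure policy supports maximal bidding as an equilibrium, then so does silence. We determine how much of this advantage survives when bidding is not maximal. We assume $n\ge3$ bidders with i.i.d. private values from a finite set, who bid below their values on a grid whose increment tends to zero. Suppose that the symmetric equilibria under silence miss a fraction $\varepsilon$ of the full surplus. Then no policy divides this shortfall by more than $O(\min\{n,\sqrt{\log(2/\varepsilon)}\})$. For suitable distributions, a one-bit message attains this order in some equilibrium. Likewise, if silence earns a share $s$ of the surplus, no policy earns a share above $O(s^{2/3})$. For suitable distributions, a one-bit message earns this order in every equilibrium. In particular, no fixed number of additional bidders can replace disclosure for all distributions.

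*JEL classification: D44, D82.*

## 1 Introduction

This paper asks how much a seller can gain by informing the finalists of an auction about their competitors. The setting is that of Ashkenazi-Golan, Tsodikovich and Viossat [2021], henceforth ATV. Bidders submit binding sealed bids from a finite set. The two highest receive a message from the seller and may raise their bids, and the winner pays his final bid.

ATV study the profile $\Sigma^*$ in which everyone submits the highest allowable bid below his value. They prove that it is the only symmetric equilibrium when there are sufficiently many bidders. They also prove that it is an equilibrium under silence whenever it is one under some disclosure policy, so silence needs the fewest bidders to reach it.

When the bid increment is small, however, $\Sigma^*$ is out of reach with any given number of bidders, and the seller must compare policies that all fall short of it. One would like to strengthen ATV's conclusion in one of three ways:

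- if some policy nearly extracts the surplus, silence comes comparably close;
- silence always earns a constant fraction of the best revenue;
- silence catches up once a bounded number of bidders is added.

We show that all three statements are false, already for i.i.d. values. For the first two, we find the correct replacement up to constant factors.

Let $W$ and $S$ be the expected highest and second-highest values. In the following summary, values are i.i.d. with $K$ possible types, bids are below values, and we ignore terms that vanish with the bid increment. Silence then earns $S$ in every symmetric equilibrium. Put $\varepsilon=1-S/W$.

Our first result concerns competitive auctions. The revenue $R$ in any equilibrium, under any policy, satisfies

$$W-R\ \ge\ \frac{W-S}{\min\{n,\ K-1,\ 30\sqrt{\ln(2/\varepsilon)}\}}.$$

The denominator has the right order in all three parameters simultaneously. We construct distributions and equilibria in which a one-bit message divides the shortfall by almost $n/2$. Thus, in the worst case, the advantage of disclosure *grows* with the number of bidders. If some policy misses only a small fraction $\eta$ of the surplus, silence misses $O(\eta\sqrt{\log(1/\eta)})$, and this order cannot be improved.

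Our second result concerns auctions with little competition. Every equilibrium satisfies

$$R\le14\,S^{2/3}W^{1/3}.$$

For suitable three-point distributions, a random warning attains this order in *every* equilibrium. Consequently, for each $N$ there is a distribution for which three bidders with disclosure bring more revenue than $N$ bidders with silence.

These results do not contradict ATV, since our examples use grids on which $\Sigma^*$ is not an equilibrium. They mark the extent to which the case for silence can be carried beyond $\Sigma^*$.

Section 2 describes the model and Section 3 proves two lemmas. Section 4 builds the two examples. Section 5 proves the matching bounds, and Section 6 concludes. Appendix A verifies that the second example uses no weakly dominated strategies.

### 1.1 Motivation and Related Literature

The closest work is ATV. Their Section 4.1 gives an example with three bidders and four allowable bids in which disclosure helps, but they do not bound the possible gain. Perry, Wolfstetter and Zamir [2000] study a two-stage auction with a second-price rule.

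For continuous i.i.d. values with increasing virtual values, Myerson [1981] implies that a seller who must sell cannot beat the sealed-bid auction. Mazorra, Pan and Schlegel [2026] apply this to a seller who can leak bids to fast bidders. Under the same regularity, Bulow and Klemperer [1996] show that one more bidder is worth more than an optimal mechanism. We impose no regularity, and our examples have wide gaps between values.

Fang and Morris [2006] show that noisy signals about opponents' values break revenue equivalence. Bergemann, Brooks and Morris [2013, 2017] characterize the maximal revenue of a one-shot first-price auction over all information structures in which bidders know their own values. At that maximum, each bidder gets only what he could secure against opponents who bid their values. Kuwahara, Mikami and Yamamoto [2026] approach this bound with public messages in a two-bidder example. In those papers the signals are generated from the true values. Our seller sees only bids, which bidders choose with the subsequent messages in mind.

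We borrow one constraint from each tradition. Lemma 2(a) is the finite-type form of Myerson's argument (see also Bergemann and Pesendorfer [2007]). Lemma 2(b) is the lower bound on bidder surplus of Bergemann, Brooks and Morris. The square root of the logarithm comes from playing one constraint against the other. To our knowledge, the resulting rates and the constructions attaining them are new.

## 2 The Model

There are $n\ge3$ risk-neutral bidders. Their private values are drawn independently from $0<v_1<\dots<v_K$, where $K\ge2$, with probabilities $p_k>0$. Write

$$F_k=p_1+\dots+p_k,\qquad a_k=F_k^{\,n-1},\qquad \Delta_k=v_{k+1}-v_k .$$

The allowable bids are $B=\{0,h,\dots,Mh\}$, with $Mh\ge v_K$.

In the first stage all bidders bid, and ties are resolved by a uniformly random ranking. The top two are *selected*. A selected bidder's *rival* is therefore the highest-ranked of the other bidders.

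An *information structure* maps the vector of first-stage bids to a lottery over vectors of private messages, drawn from finite sets. After receiving his message, each finalist submits a final bid at least as high as his first. The higher final bid wins and is paid, and a tie is decided by a fair coin.

A *plan* consists of a first-stage bid and a final bid for each message. An *equilibrium* is a mixed Bayes–Nash equilibrium in which all bids are strictly below the bidder's value. Deviations are unrestricted, but a deviator never gains by bidding his value or more. Hence equilibria exist by Nash's theorem. We write $R$ for expected equilibrium revenue.

ATV also require symmetry and exclude weakly dominated strategies. Our upper bounds and our first example hold without these requirements, and the equilibrium of our second example meets both.

*Silence* is the structure with a single message. Under silence, raising one's bid is weakly dominated [ATV, Lemma 2], so the auction reduces to a one-shot first-price auction. We write $R^{NI}$ for the revenue in a symmetric equilibrium of that auction. Every statement about $R^{NI}$ holds for all such equilibria.

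Finally, $W$ and $S$ are the expected highest and second-highest values, and $\varepsilon=(W-S)/W\in(0,1)$. Exactly one value exceeds $v_k$ with probability $n(1-F_k)a_k$, so

$$W=v_1+\sum_{k<K}\Delta_k(1-F_k^n),\qquad W-S=\sum_{k<K}d_k,\quad\text{where } d_k=n\Delta_k(1-F_k)a_k. \tag{1}$$

The seller's *shortfall* $W-R$ is the sum of the welfare loss and the bidders' total expected payoff.

## 3 Revenue With and Without Information

The first lemma is a version of revenue equivalence on a grid.

**Lemma 1.** $|R^{NI}-S|\le 2nKh$.

**Proof.** Let $G$ be the distribution function of one bidder's bid, $Q(b)$ the probability that bid $b$ wins, and $U_k$ the payoff of type $k$. Put $G^-(b)=G(b-h)^{n-1}$ and $G^+(b)=G(b)^{n-1}$.

A tie is won with probability at most $1/2$, so $0\le Q-G^-\le G^+-Q$. Also, $Q(b+h)\ge G^+(b)$. If type $k$ uses $b$, comparing it with $b+h$ gives

$$(v_k-b)\big(Q(b)-G^-(b)\big)\le(v_k-b)\big(G^+(b)-Q(b)\big)\le h. \tag{2}$$

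Bids are weakly increasing in type. Otherwise type $k$ uses $b$ and some type $l>k$ uses $b'<b$. Then $Q(b)>Q(b')$, whereas adding the two optimality conditions gives $(v_l-v_k)(Q(b')-Q(b))\ge0$.

If $b$ is the highest bid of type $k$, then $G^+(b)\ge a_k$. Type $k+1$ can bid $b+h$, so

$$U_{k+1}\ge(v_{k+1}-b)G^+(b)-h\ge U_k+\Delta_ka_k-h.$$

If $b$ is the lowest bid of type $k+1$, then $G^-(b)\le a_k$, and (2) gives

$$U_{k+1}\le(v_{k+1}-b)G^-(b)+h\le U_k+\Delta_ka_k+h.$$

Applying (2) to the lowest bid of type 1 gives $0\le U_1\le h$. By (1), the total payoff $n\sum_kp_kU_k$ is therefore within $nKh$ of $W-S$.

The welfare loss is $\sum_k\Delta_k\Pr(\text{winner's value}\le v_k<\text{highest value})$. In the $k$th event, a bidder of type above $k$ loses a tie at the highest bid $b$ of type $k$. Since $b<v_k$, (2) gives $G^+(b)-Q(b)\le h/\Delta_k$. The event thus has probability at most $nh/\Delta_k$, and the welfare loss is at most $nKh$. ∎

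Now fix any information structure and any equilibrium. Let $x_k$ and $U_k$ be the winning probability and the payoff of type $k$, averaged over the bidders. Let

$$z_k=n\sum_{j\le k}p_jx_j$$

be the probability that the winner has type at most $k$. The good is always sold, so $z_k\ge F_k^n$.

**Lemma 2.**

*(a) The sequence $x_k$ is nondecreasing, and*

$$W-R\ge\sum_{k<K}\Delta_kc_k,\qquad\text{where } c_k=z_k-F_k^n+n(1-F_k)x_k\ge0 .$$

*(b) For $l>k$ we have $U_l\ge(v_l-v_k)a_k-h$. Consequently, for every $k<K$,*

$$W-R+nh\ge\sum_{k\le j<K}\frac{a_k}{a_j}\,d_j .$$

**Proof.** (a) By independence, a bidder who uses the strategy of another of his types obtains that type's winning probability and expected payment. Hence $U_l\ge U_k+(v_l-v_k)x_k$ for all $k,l$, which implies that $x_k$ is nondecreasing. Since $U_1\ge0$, the total payoff is at least $\sum_k\Delta_kn(1-F_k)x_k$. The welfare loss equals $\sum_k\Delta_k(z_k-F_k^n)$.

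(b) Type $l$ can submit, in both stages, the smallest allowable bid that is at least $v_k$. Whatever the messages, he wins when all opponents have type at most $k$. This proves the first inequality when $v_l-v_k>h$, and otherwise it is trivial. Multiply it by $np_l$, sum over $l>k$, and use $\sum_{l>k}p_l(v_l-v_k)=\sum_{k\le j<K}\Delta_j(1-F_j)$. ∎

## 4 Examples

In both examples there are two messages, *warning* and *no warning*.

### 4.1 Little Competition

Fix $n\ge3$ and $0<\mu\le10^{-3}$. Take $h\le\mu^3$ such that $1/8$ is a multiple of $h$. There are three types:

$$v_1=h,\quad v_2=1,\quad v_3=300/\mu,\qquad p_2=\mu/n,\quad p_3=\mu^{3/2}/n .$$

Type 1 can bid only $0$. If some *other* bidder made a positive first-stage bid, a bidder is warned with probability $1/2$, independently across bidders. Otherwise he is not warned.

The idea is that a warned bidder of type 2 knows he has a serious rival, so he bids aggressively. That rival is unwarned half of the time. The absence of a warning therefore does not reassure type 3, who has so much at stake that he bids high even when he is in fact alone.

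**Claim 1.** *Every equilibrium has $R\ge\mu^{3/2}/13$.*

**Proof.** *Step 1: types 2 and 3 make positive first-stage bids.* We have $a_1\ge1-2\mu\ge0.99$. When all opponents have type 1, a bid of $0$ is selected with probability $2/n\le2/3$. So for a bidder with value $v\ge1$, a first-stage bid of $0$ earns at most $v(1-a_1/3)\le0.67v$. Bidding $h$ in both stages earns at least $(v-h)a_1\ge0.98v$.

*Step 2: type 2 often bids at least $1/8$.* Let $E_i$ be the event that exactly one opponent of bidder $i$ has type above 1, and that this opponent has type 2. Its probability is

$$\omega=(n-1)p_2F_1^{n-2}\ge0.66\mu .$$

The probability that some opponent has type above 1 but $E_i$ fails is at most $\mu^{3/2}+\mu^2/2\le\omega/16$.

Let $y_i$ be the probability that type 2 of bidder $i$ makes a final bid of at least $1/8$ when his message is a fair coin. Let $y_{-i}$ be the average of $y_j$ over $j\ne i$, and $\bar y$ the average over all bidders. If $E_i$ occurs and $i$ has type above 1, then $i$ is selected, and his rival bids at least $1/8$ with probability $y_{-i}$, independently of $i$'s message.

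Let type 2 of bidder $i$ deviate as follows: when warned, he bids the maximum of $1/8$ and his first-stage bid. That first-stage bid is at least $1/8$ with probability at most $y_i$. Conditional on $E_i$ and a warning, the deviation therefore earns at least $7/8-y_i-y_{-i}$.

Under the same conditioning, his equilibrium payoff is at most his winning probability, which we call $w_i$. Warnings outside $E_i$ have probability at most $\omega/32$, against $\omega/2$ inside, and payoffs lie in $[0,1]$. Equilibrium thus requires

$$7/8-y_i-y_{-i}\le w_i+1/16 .$$

Given $E_i$ and a warning, the rival is also warned with probability $1/2$, and only one of two warned bidders can win. Averaging over ordered pairs of bidders shows that the mean of the $w_i$ is at most $3/4$. Hence $\bar y\ge1/32$. At most one bidder has $y_i>n\bar y/2$, so at least $n-1$ bidders have $y_{-i}\ge1/64$.

*Step 3: type 3 bids at least $1/8$ without a warning.* Take a bidder with $y_{-i}\ge1/64$. Suppose that his type 3 uses a plan whose unwarned final bid is below $1/8$, and replace that bid by $1$. With probability at least $\omega/128\ge\mu/200$, this turns a loss into a win worth $v_3-1$. In every other event it costs at most $1$. Since $(v_3-1)\mu/200>1$, the deviation is profitable, a contradiction.

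When all his opponents have type 1, this bidder is unwarned and wins. Therefore $R\ge(n-1)p_3a_1/8\ge\mu^{3/2}/13$. ∎

For later use, let $S(n')$ be the expected second-highest value among $n'\ge n$ bidders from this same distribution. Union bounds give

$$S(n')\le h+\tfrac12n'^2(p_2+p_3)^2+\tfrac12n'^2p_3^2v_3\le152\,(n'/n)^2\mu^2,\qquad W\le301\sqrt\mu . \tag{3}$$

### 4.2 Intense Competition

Here the seller uses warnings to confine first-stage bids to a short list. Under silence, a bidder can cheaply beat every bidder of the next lower type, and the resulting rents accumulate from one type to the next. With the list, he can imitate the lower type only by joining a large tie for the two places in the final.

Fix $n\ge3$, an integer $J\ge2$, and rationals $\rho\in(0,1)$ and $\tau$ such that

$$\sigma:=\frac{2}{n(1-\rho)}<\tau<1 .$$

**Values.** There are $J$ *ordinary* types and one *top* type. The top type has a large value $v_*$ and a small probability $\pi>0$. Conditional on being ordinary, a bidder has type at most $j$ with probability $\rho^{J-j}$. Put

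$$r=\rho^{n-1},\qquad\alpha_j=r^{J-j}\ \ (1\le j\le J),\qquad\alpha_0=0,$$

and define

$$v_1=1,\qquad v_{j+1}=v_j+1/\alpha_j\quad(j<J).$$

**The list.** Set $t_1=0$ and $t_j=1+(j-2)\tau$ for $j\ge2$. These will be approximately the equilibrium payoffs. Define

$$f_1=v_1-h,\qquad f_j=v_j-t_j/\alpha_{j-1}\ \ (2\le j\le J),\qquad f_{J+1}=v_J .$$

For $j<J$ we have $(v_j-f_{j+1})\alpha_j=t_{j+1}-1$. Hence $f_2=v_1$, the $f_j$ are strictly increasing, and

$$0\le(v_j-f_{j+1})\alpha_j\le t_j\qquad(1\le j\le J). \tag{4}$$

We take $v_*$ to be an integer. We take $h<\min\{\tau-\sigma,1-\tau\}$ such that all values and $f_2,\dots,f_J$ are multiples of $h$; there are arbitrarily small such $h$. Put $I_j=B\cap[f_j,f_{j+1})$. All bids in $I_j$ are below $v_j$.

**The information structure.** A bidder is warned if and only if some other bidder's first-stage bid is outside the list $\{f_1,\dots,f_J\}$.

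**Claim 2.** *Fix $v_*$ large enough and then $\pi$ small enough. For all sufficiently small $h$ as above, there is a symmetric equilibrium in undominated plans with*

$$W-R\le(\tau+2/J)\,(W-R^{NI}).$$

**Proof.** The strategies are as follows. The lotteries $\nu_j$ on $I_j$ are chosen in Step 1.

| Type | First-stage bid | Final bid, no warning | Final bid, warning |
|---|---|---|---|
| $j\le J$ | $f_j$ | drawn from $\nu_j$ | $v_j-h$ |
| top | $v_J$ | $v_J$ | $v_*-h$ |

On the equilibrium path, a warning means that some opponent has the top type. Every type receives both messages as a finalist with positive probability, so the reaction to a warning does not rest on off-path beliefs.

An ordinary bidder cannot earn a positive payoff when some opponent has the top type. In Steps 1 and 2 we therefore condition on all opponents being ordinary. The bidder is then unwarned, and $\alpha_j$ is the probability that all opponents have type at most $j$.

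*Step 1: the final bids.* Let $s_j$ be the probability that no opponent has type above $j$ and that a bidder who bids $f_j$ is selected.

For $j\ge2$, given that no opponent has type above $j$, the number $X$ of opponents of type $j$ is binomial with parameters $n-1$ and $1-\rho$. The bidder is selected with probability $\min\{1,2/(X+1)\}$, and

$$r=\Pr(X=0)\le\mathbb E\Big[\frac1{X+1}\Big]=\frac{1-\rho^n}{n(1-\rho)}<\frac\sigma2 .$$

Also $s_1=2\alpha_1/n$. Thus $r<\sigma$, and $\alpha_{j-1}\le s_j\le\sigma\alpha_j$ for all $j$.

A first-stage bid $f_j$ followed by $c\in I_j$ wins with probability

$$Q_j(c)=\alpha_{j-1}+(s_j-\alpha_{j-1})\Big(\nu_j(\{c':c'<c\})+\tfrac12\nu_j(c)\Big)\in[\alpha_{j-1},\,\sigma\alpha_j].$$

The expression $(v_j-c)Q_j(c)$ is the payoff of a finite symmetric two-player game with action set $I_j$. Let $\nu_j$ be a symmetric equilibrium of this game, and let $u_j>0$ be its payoff. We show that

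$$t_j\le u_j\le t_j+h. \tag{5}$$

For $j=1$ this holds because $I_1=\{v_1-h\}$. For $j\ge2$, the choice $c=f_j$ gives the lower bound. For the upper bound, let $c$ be the lowest bid in the support of $\nu_j$.

- If $c+h\in I_j$, write $Q_j(c)=\alpha_{j-1}+\xi$. Then $Q_j(c+h)\ge\alpha_{j-1}+2\xi$, so optimality gives $(v_j-c)\xi\le h$. Hence $u_j\le(v_j-f_j)\alpha_{j-1}+h=t_j+h$.
- Otherwise $c=f_{j+1}-h$, and the bound follows from (4).

By (5) and the choice of $h$,

$$u_{j+1}-u_j>\sigma\quad(1\le j<J),\qquad u_{j+1}-u_j<1\quad(2\le j<J). \tag{6}$$

*Step 2: ordinary types do not deviate.* Let type $j$ bid $b$ and then $c$, with $b\le c<v_j$.

Suppose first that $b$ is on the list, and let $c\in I_l$. Then $b\le f_l$. Replacing $b$ by $f_l$ changes neither the rival nor the rival's final bid, and can only help with selection. So the payoff is at most $(v_j-c)Q_l(c)$. The inequality is strict if $b<f_l$, because all opponents bid $b$ with positive probability. There are three cases.

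- If $l=j$, the payoff is at most $u_j$.
- If $l<j$, then $(v_j-v_l)\alpha_l\le j-l$. The payoff is at most $u_l+(j-l)\sigma$, which is less than $u_j$ by (6).
- If $l>j$, then $j\ge2$, since $f_2=v_1$. Also $(v_l-v_j)\alpha_{l-1}\ge l-j$. The payoff is at most $u_l-(l-j)$, which is less than $u_j$ by (6).

Suppose next that $b$ is off the list. If $b<f_1$, the bidder is never selected. Otherwise $b\ge v_1+h$, so $j\ge2$. The rival is warned and bids his value minus $h$. Let $l\le j$ be the largest type with $v_l-h\le c$. The payoff is at most $(v_j-c)\alpha_l$.

For $j=2$, this is at most $\max\{1-h\alpha_1,\,h\}<t_2$. For $j\ge3$, it is at most

$$(v_j-v_l)\alpha_l+h\le1+(j-2)r+h<t_j .$$

*Step 3: the top type does not deviate.* Let $\theta=(1-\pi)^{n-1}$ and $g=v_*-v_J$. Choose $v_*$, and then $\pi$, so that

$$g>v_*\max\{\sigma,(1+r)/2\},\qquad\theta>1/2,\qquad v_*(\theta\sigma+1-\theta)<\theta g .$$

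The equilibrium payoff is $\theta g+\frac h2\Pr(\text{selected, and some opponent is top})$.

A first-stage bid on the list is selected with probability at most $\sigma$ when all opponents are ordinary. It therefore earns at most $v_*(\theta\sigma+1-\theta)<\theta g$.

After a bid $b$ off the list, the rival bids his value minus $h$. Against a top rival, the bidder earns at most $h/2$. Now condition on all opponents being ordinary. Some opponent has type $J$ with probability $1-r$, so a final bid below $v_J$ earns at most $v_*(1+r)/2<g$. Any other final bid earns at most $v_*-\max\{b,v_J\}$.

It follows that the prescribed final bids are optimal when $b=v_J$. A bid $b>v_J$ earns at most $\theta(g-h)+(1-\theta)h/2<\theta g$. A bid $b<v_J$ off the list is also strictly worse, since it is never selected when two or more opponents are top.

The profile is thus an equilibrium. Moreover, *for every type, each first-stage bid other than the prescribed one is strictly worse*. Appendix A deduces from this that the plans are undominated.

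*Step 4: revenue.* The allocation is efficient, so $W-R$ is the bidders' total payoff. Let $q_j$ be the probability of type $j$ conditional on being ordinary. By (5), (1) and Lemma 1, as $\pi$ and $h$ tend to zero,

$$W-R\to n\sum_jq_jt_j,\qquad W-R^{NI}\to n\sum_{j<J}(1-\rho^{J-j})=n\sum_jq_j(j-1).$$

For $j\ge2$ we have $t_j<1+\tau(j-1)$, and $q_j=(1-\rho)\rho^{J-j}$ is increasing in $j$. Hence $\sum_jq_j(j-1)\ge\frac J2\sum_{j\ge2}q_j$. The ratio of the two limits is therefore strictly below $\tau+2/J$. ∎

## 5 The Main Results

We first bound the factor by which disclosure can reduce the shortfall.

**Theorem 1.** *For i.i.d. values, every equilibrium under every information structure satisfies*

$$W-S\le\min\big\{n,\ K-1,\ 30\sqrt{\ln(2/\varepsilon)}\big\}\cdot(W-R+nh).$$

**Proof.** Put $D=W-R+nh$. Since $x_k$ is nondecreasing,

$$F_k^n\le z_k\le nF_kx_k. \tag{7}$$

So $x_k\ge a_k/n$, and Lemma 2(a) gives $W-S\le nD$. Lemma 2(b) gives $d_k\le D$ for each $k$, so $W-S\le(K-1)D$.

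For the third bound, put

$$L=\ln(2/\varepsilon),\qquad T=3L,\qquad\gamma=\sqrt{8T},\qquad y_k=-n\ln F_k .$$

We split the sum $W-S=\sum_{k<K}d_k$ into three parts.

*Indices with $y_k>T$.* By the inequality of arithmetic and geometric means, $1-F^n\ge n(1-F)F^{(n-1)/2}$. Since $(n-1)/2\ge n/3$, it follows that

$$d_k\le\Delta_k(1-F_k^n)\,e^{-y_k/3}.$$

By (1), these indices contribute at most $e^{-L}W=(W-S)/2$.

*Indices with $y_k\le T$ and $\Delta_kc_k\ge d_k/\gamma$.* By Lemma 2(a), these contribute at most $\gamma D$.

*The remaining indices.* Call them *cheap*. They satisfy $y_k\le T$ and

$$c_k<n(1-F_k)a_k/\gamma. \tag{8}$$

We show that they can be covered by few groups, each contributing at most $2D$. Put $\zeta_k=z_k/F_k^n\ge1$.

By (7), $c_k\ge z_k/F_k-F_k^n$. Combining this with (8), every cheap $k$ satisfies

$$\zeta_k<F_k+n(1-F_k)/\gamma\le1+T/\gamma. \tag{9}$$

Inequality (8) also gives $x_k<a_k/\gamma$. So for cheap $k$ and any $j<k$,

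$$z_k-z_j\le n(F_k-F_j)x_k\le\frac{F_k^n}{\gamma}\,n\Big(1-\frac{F_j}{F_k}\Big)\le\frac{F_k^n}{\gamma}(y_j-y_k). \tag{10}$$

If there are cheap indices, let $k_1$ be the smallest. Inductively, let $k_{t+1}$ be the smallest cheap index with $F_{k_{t+1}}^n\ge2F_{k_t}^n$. Suppose the process stops at $k_m$. Each cheap $k$ satisfies $k\ge k_t$ and $a_k<2a_{k_t}$ for some $t$. By Lemma 2(b), the cheap indices therefore contribute at most $2mD$.

Dividing (10) by $F_k^n$ gives

$$\zeta_{k_{t+1}}\le\tfrac12\zeta_{k_t}+(y_{k_t}-y_{k_{t+1}})/\gamma .$$

Sum over $t<m$ and use (9). The total $Z=\sum_{t\le m}\zeta_{k_t}$ satisfies $Z\le Z/2+1+2T/\gamma$. Hence $m\le Z\le2+4T/\gamma$.

Adding the three parts,

$$W-S\le2\,(\gamma+4+8T/\gamma)\,D=\big(8+4\sqrt{24L}\big)D\le30\sqrt L\,D,$$

where the last step uses $L\ge\ln2$. ∎

The example of Section 4.2 shows that this bound has the right order.

**Theorem 2.** *In each of the following cases there is an i.i.d. value distribution with this property: for arbitrarily small $h$, some two-message information structure has a symmetric equilibrium in undominated plans with*

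$$W-R\le(W-R^{NI})/\Gamma .$$

*(a) $n\ge3$ and $0<\Gamma<n/2$.*

*(b) $m\ge6$ is an integer, $n\ge2m$ and $\Gamma=m/5$. In this case the distribution can be chosen with $K=m+1$ and $\varepsilon\ge e^{-2m^2}$.*

**Proof.** (a) Apply Claim 2 with $\rho$ close to $0$, $\tau$ close to $2/n$, and $J$ large.

(b) Apply Claim 2 with $J=m$, $\rho=1-m/n$ and $\tau=3/m$, so that $\sigma=2/m$. As $\pi\to0$, the limit of $W-S$ is at least $n(1-\rho)=m$. The limit of $W$ is at most $v_J\le m/\alpha_1$. Since $\ln(1-x)\ge-2x$ on $[0,1/2]$, the limit of $\varepsilon$ is at least

$$\alpha_1=(1-m/n)^{(n-1)(m-1)}>e^{-2m^2}.\qquad∎$$

Consider all distributions with at most $K_0\ge2$ types and with $\varepsilon\ge\varepsilon_0$, where $0<\varepsilon_0<1$. On fine grids, the largest factor by which disclosure can divide the shortfall of silence is then

$$\Theta\Big(\min\big\{n,\ K_0,\ \sqrt{\ln(2/\varepsilon_0)}\big\}\Big).$$

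The upper bound is Theorem 1 together with Lemma 1. For the lower bound, take the largest $m$ that the three constraints allow in Theorem 2(b). If no $m\ge6$ is allowed, the minimum is bounded and silence itself attains the order.

We can now state the approximate counterpart of ATV's comparison between disclosure and silence.

**Corollary 1.** *Suppose that values are i.i.d. and that some equilibrium, under some information structure, has $\eta:=(W-R+nh)/W\le1$. Then*

$$W-R^{NI}\le30\,\eta\sqrt{\ln(2/\eta)}\;W+2nKh .$$

*The factor $\sqrt{\ln(2/\eta)}$ cannot be replaced by any function of $\eta$ of smaller order as $\eta\to0$.*

**Proof.** If $\varepsilon>\eta$, Theorem 1 gives $\varepsilon\le30\eta\sqrt{\ln(2/\eta)}$. If $\varepsilon\le\eta$, the same inequality is immediate. Now apply Lemma 1.

In Theorem 2(b), with $h$ small enough, $\eta\le6\varepsilon/m$, which tends to zero as $m\to\infty$. Theorem 1 gives $\eta\ge\varepsilon/m\ge e^{-2m^2}/m$. Hence $\varepsilon/\eta\ge m/6=\Omega\big(\sqrt{\ln(2/\eta)}\big)$, while $2nKh$ can be made negligible. ∎

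Theorem 1 says little when silence earns only a small share of the surplus. The next theorem covers that case.

**Theorem 3.**

*(a) For i.i.d. values, every equilibrium under every information structure satisfies*

$$R\le14\,S^{2/3}W^{1/3}+h .$$

*(b) For every $n\ge3$ there are three-point distributions and grids, with $S/W$ and $h/S$ arbitrarily small, on which a two-message information structure gives*

$$R\ge S^{2/3}W^{1/3}/2500\quad\text{in every equilibrium.}$$

**Proof.** (a) Represent bidder $i$'s value as $\phi(y_i)$, where $\phi$ is nonincreasing and the $y_i$ are independent and uniform on $(0,n]$. Put

$$A_0=\int_0^1\phi(y)\,dy,\qquad A_1=\int_0^1y\,\phi(y)\,dy\le A_0 .$$

The densities of the smallest and second-smallest $y_i$ give

$$W=\int_0^n\phi(y)\Big(1-\frac yn\Big)^{n-1}dy,\qquad S=\int_0^n\phi(y)\,y\Big(1-\frac1n\Big)\Big(1-\frac yn\Big)^{n-2}dy .$$

Since $(1-1/n)^{n-1}\ge1/e$, we obtain $A_0\le eW$ and $A_1\le eS$.

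Fix $t\in(0,1]$ and let $v_k=\phi(t)$. A union bound gives $1-a_k\le t$. By Lemma 2(b), the expected payment of a type $l>k$, averaged over bidders, is at most

$$v_l-U_l\le\phi(t)+t\,v_l+h .$$

Types $l\le k$ pay less than $v_k$, so the last expression bounds their expected payments too.

For a bidder with $y_i=y\le1$, use this bound with $t=\kappa\sqrt y$, where $\kappa=(A_1/A_0)^{1/6}\le1$. A winner with $y_i>1$ pays at most $\phi(1)\le2A_1$. Therefore

$$R\le2A_1+h+\int_0^1\phi(\kappa\sqrt y)\,dy+\kappa\int_0^1\sqrt y\,\phi(y)\,dy .$$

By a change of variable, the first integral is at most $2A_1/\kappa^2$. By the Cauchy–Schwarz inequality, the second is at most $\sqrt{A_0A_1}$. Thus $R\le5A_1^{2/3}A_0^{1/3}+h$, and $5e<14$.

(b) Use the example of Section 4.1. By (3), $S^{2/3}W^{1/3}\le191\mu^{3/2}$, so Claim 1 gives the inequality. Moreover, $W\ge p_3v_3=300\sqrt\mu/n$ and $S\ge p_2^2=\mu^2/n^2$. Together with (3) and $h\le\mu^3$, these show that $S/W$ and $h/S$ tend to zero with $\mu$. ∎

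ATV measure a policy by the number of bidders it needs to reach $\Sigma^*$, and by that measure silence is best. For lower revenue targets, the ranking can be reversed by any margin.

**Corollary 2.** *For every $N\ge3$ there are a three-point value distribution, a grid and a two-message information structure with the following property. Every equilibrium with three i.i.d. bidders earns more than every symmetric equilibrium under silence with between three and $N$ such bidders.*

**Proof.** Take the example of Section 4.1 with $n=3$. By (3) and Lemma 1, silence with at most $N$ bidders earns at most $152(N/3)^2\mu^2+6N\mu^3$. For small $\mu$, this is below the revenue $\mu^{3/2}/13$ guaranteed by Claim 1. ∎

## 6 Concluding Remarks

For i.i.d. private values on a fine grid, we have determined the worst-case cost of silence, up to constant factors, at both ends of the range of competition. A shortfall $\eta$ under disclosure can become $\eta\sqrt{\log(1/\eta)}$ under silence. A revenue share $s$ under silence can become $s^{2/3}$ under disclosure. In both cases one bit per bidder suffices, and no richer policy improves the order.

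The examples have widely separated values. They do not suggest large gains for typical distributions. They show that any stronger guarantee for silence needs assumptions on the distribution beyond independence.

Three questions remain open. For fixed $n$, the largest reduction of the shortfall lies between $n/2$ and $n$, and we do not know its exact value. Theorem 2 constructs one equilibrium, and we do not know whether some policy achieves the same order in all equilibria. Finally, our upper bounds assume i.i.d. values, whereas ATV allow correlation.

## Appendix A: The Plans of Section 4.2 Are Undominated

Fix a type with value $v$ and a plan that it uses in the equilibrium of Claim 2. Suppose that a lottery over plans does at least as well against every strategy profile of the opponents. We show that the lottery is concentrated on the given plan.

Against the equilibrium strategies, every other first-stage bid is strictly worse. So the lottery uses the prescribed first-stage bid with probability one.

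Now fix a message, and let $c$ be the final bid that the plan prescribes after it. If the message is "no warning", let all opponents bid $f_1$ in the first stage. If it is "warning", let them all bid $0$, which is off the list. In either case the bidder receives the chosen message and is selected with positive probability. Choose the opponents' final bids as follows.

- If $c=v-h$, let them bid $c$. Then $c$ is the only final bid with a positive payoff.
- If $c\le v-2h$, let them bid $c-h$. This is feasible, because the type is not 1 and so $c\ge f_1+h$. Conditional on selection, $c$ earns $v-c$. The bid $c-h$, if available, earns $(v-c+h)/2<v-c$, and every other bid also earns less than $v-c$.

In both cases $c$ is the unique best reply, so the lottery must use it after that message. The lottery therefore coincides with the plan, and the plan is not weakly dominated. ∎
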